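# The Sample Cost of Depth in Decoupled Greedy Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Decoupled Greedy Learning (DGL) trains all $J$ layers of a network on local losses computed from one stream of samples. Its promise is that a stream long enough for one layer can serve all of them. We study when any algorithm can keep this promise. We assume smooth, strongly convex local losses with bounded gradient variance, allow arbitrary dimensions, and ask for a root mean square gradient of at most $\varepsilon$ at every layer. The worst-case sample complexity has three regimes, governed by a bound $\kappa$ on the total influence of lower layers on a local gradient. For $\kappa<1$ it is independent of depth. For $\kappa=1$ and fixed small $\varepsilon$, it lies between $\log J/\log\log J$ and $\log^3J$, up to constants. For every fixed $\kappa>1$ and $J\le\mathrm{poly}(1/\varepsilon)$, it is

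$$\Theta\Big(\varepsilon^{-2}\Big(1+\frac{J}{\log(1/\varepsilon)}\Big)\Big).$$

In this last regime, the best possible saving over giving each layer fresh data is a factor $\Theta(\min\{J,\log(1/\varepsilon)\})$. The lower bounds allow unlimited feedback, replay and computation. They use synthetic networks of exponentially large dimension.

## 1 Introduction

Back-propagation makes each layer wait for the rest of the network before it can update (Jaderberg et al., 2017). Greedy layerwise training (Bengio et al., 2007; Belilovsky et al., 2019) avoids this by giving each layer its own loss, but it treats the layers one after another. Belilovsky, Eickenberg and Oyallon (2020) proposed to optimize all the local losses at once. Their method, DGL, passes each sample up the network, and every layer takes a gradient step on it. This offers a speed-up that is potentially linear in the number of layers.

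Their analysis gives each layer the usual rate of SGD plus a delay. It assumes that the input distribution of the layer converges, with summable total variation errors, and it does not bound the delay in terms of depth. One might hope that a better proof, a better step size or a replay buffer would make the delay independent of depth.

We show that there is a statistical obstruction. Once a sample has been used to fit a layer, its activations are no longer distributed like those of a new sample. Upper layers can magnify this discrepancy until the sample carries no information about their own problems. The following table gives our bounds on the number of samples needed by the best algorithm. They hold for smooth, strongly convex local losses with bounded gradient variance, for $\varepsilon\le1/32$, and in the worst case over networks of any dimension. Constants depend only on the smoothness and on the influence $\kappa$ defined in Assumption 3.

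| Influence | Lower bound | Upper bound |
|---|---|---|
| $\kappa<1$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
| $\kappa=1$ | $\varepsilon^{-2}\Big(1+\dfrac{\log J}{\log(\varepsilon^{-1}\log 2J)}\Big)$ | $\varepsilon^{-2}\log^3(2J)$ |
| $\kappa>1$ | $\varepsilon^{-2}\Big(1+\dfrac{J}{\log(J/\varepsilon)}\Big)$ | $\varepsilon^{-2}\Big(1+\dfrac{J}{\log(1/\varepsilon)}\Big)$ |

The first row is elementary, and the other two are our contribution. The lower bounds cover algorithms that know the architecture, store the raw inputs and can evaluate every layer at every parameter value. They therefore apply to both synchronous and asynchronous DGL.

Sec. 2 defines the problem, the algorithms behind the upper bounds, and the hard instance. Sec. 3 states the results, and Sec. 4 discusses earlier work. All proofs are in the Appendix.

## 2 Greedy Learning from a Shared Stream

### 2.1 Preliminaries

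Layer $j$ has a parameter $\theta_j$ in a finite-dimensional Euclidean space, which includes any auxiliary parameters. For a sample $z$, its local loss is $\ell_j(\theta_1,\dots,\theta_j;z)\ge0$. Its risk is $\mathcal L_j(\theta)=\mathbb E\,\ell_j(\theta;Z)$, which we assume finite. We write $\nabla_j$ for the gradient in $\theta_j$.

The *greedy solution* of losses $F_1,\dots,F_J$ is obtained by minimizing $F_1$ over $\theta_1$, then $F_2$ over $\theta_2$, and so on.

We write $|\cdot|$ for Euclidean norms. For random vectors we set $\|X\|=(\mathbb E|X|^2)^{1/2}$, and for a family indexed by layers we set $\|X\|_\infty=\max_j\|X_j\|$. Let $\nabla\mathcal L=(\nabla_j\mathcal L_j)_j$. A random output $\hat\theta$ is an **$\varepsilon$-solution** if

$$\|\nabla\mathcal L(\hat\theta)\|_\infty\le\varepsilon .$$

Thus each layer must be nearly stationary on the inputs produced by the returned lower layers.

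### 2.2 Optimization of the Greedy Objective

Synchronous DGL draws a fresh sample $Z^t$ at step $t$ and sets

$$\theta_j^{t+1}=\theta_j^t-\eta_t\nabla_j\ell_j(\theta^t;Z^t)\qquad\text{for all }j.\tag{1}$$

We also use two procedures that store a batch of $m$ samples.

**Algorithm 1 (Blockwise replay).** Split the layers into consecutive blocks of at most $k$ layers. For each block in turn, freeze the lower blocks, draw $m$ fresh samples, and compute the greedy solution of the block's empirical losses.

The case $k=1$ is sequential training with fresh data for each layer.

**Algorithm 2 (Anchored replay).** Let $P=\lceil\log_2J\rceil$ and $\rho_r=2^r/J$. For $r=0,\dots,P$, draw $m$ fresh samples and let $\hat\theta^r$ be the greedy solution of the losses

$$\frac1m\sum_{i=1}^m\ell_j(\theta;Z_i)+\sum_{q=1}^r\frac{\rho_q}{2}\,|\theta_j-\hat\theta_j^{q-1}|^2,\qquad j=1,\dots,J .$$

Return $\hat\theta^P$.

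### 2.3 Design of the Hard Network

The network has $R$ stages. Each input is a large table. Stage $s$ must estimate the mean of a table entry whose address is determined by the estimates of the earlier stages. Fix $R\ge1$ and $\varepsilon\in(0,1/32]$, and set

$$n_0=\lceil R/\varepsilon^2\rceil,\qquad M=2^{10}n_0^2,\qquad N=M^2,\qquad d=2N,\qquad K=M^3,$$

$$\delta=\frac1{8n_0},\qquad h=\frac{\delta}{K\sqrt d},\qquad \Lambda=M^8 .$$

Note that $\Lambda$ is nondecreasing in $R$ and that $\log\Lambda=O(\log(R/\varepsilon))$.

**Rounding.** Let $B$ be the ball of radius $2$ about the origin of $\mathbb R^d$. Let $O=\{0,\dots,K-1\}$ be the set of *offsets*. For $a\in B$ and $o\in O$, let $[a]_o$ be obtained by rounding each coordinate down to the grid $h(\mathbb Z+o/K)$. Then $|a-[a]_o|\le\delta/K$. To remove the discontinuities of rounding we use the gate

$$\psi_o(a)=\min\Big\{1,\ \frac{2K}{h}\min_{c\le d}\operatorname{dist}\big(a_c,\,h(\mathbb Z+o/K)\big)\Big\}.$$

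**Inputs.** An *address* of level $s$ is a sequence $v=(b_1,o_1,\dots,b_{s-1},o_{s-1})$ with $o_r\in O$ and $b_r\in\{[a]_{o_r}:a\in B\}$. The addresses of level at most $R+1$ form a finite tree, whose root is the empty sequence. An input is a table $z=(z_v)$, indexed by the addresses of level at most $R$, with $z_v\in\mathbb R^d$ and $|z_v|\le\sqrt2$.

**Look-up.** Let $\mathcal H_s$ be the space of functions $a:O^{s-1}\to\mathbb R^d$, with $|a|^2$ equal to the average of $|a(o)|^2$ over $o$. Take $a_r\in\mathcal H_r$ for $r<s$, and $o=(o_1,\dots,o_{s-1})$. Let $\hat a_r$ be the projection of $a_r(o_1,\dots,o_{r-1})$ onto $B$, and define

$$v_s=\big([\hat a_1]_{o_1},o_1,\dots,[\hat a_{s-1}]_{o_{s-1}},o_{s-1}\big),\qquad \Psi_s=\min_{r<s}\psi_{o_r}(\hat a_r),\tag{2}$$

with $\Psi_1=1$. The target $G_s(a_{<s};z)\in\mathcal H_s$ is the function $o\mapsto\frac12\Psi_s\,z_{v_s}$.

**Layers.** Stage $s$ has $T_s$ layers, with parameters $\theta_{s,1},\dots,\theta_{s,T_s}\in\mathcal H_s$, and a fixed coefficient $\lambda_s\ge0$. Put

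$$\theta_{s,0}=0,\qquad \Gamma_s=1+\lambda_s+\dots+\lambda_s^{T_s-1},\qquad a_s=\frac{2\,\theta_{s,T_s}}{\Gamma_s}.$$

The local losses are

$$\ell_{s,t}=\tfrac12\big|\theta_{s,t}-\lambda_s\theta_{s,t-1}-G_s(a_{<s};z)\big|^2.\tag{3}$$

In the primary network, each module simply appends its parameter to its input: $x_0=z$ and $x_j=(x_{j-1},\theta_j)$. A fixed auxiliary head computes (3) from $x_j$. The layers of a stage magnify its estimate by the factor $\Gamma_s$, which lets later stages read that estimate finely while having a small Lipschitz constant.

### 2.4 The Hard Distribution

We construct a random population of tables $(z_{v,i})_v$, one for each individual $i\in[N]$. We also construct a partition $\mathcal P_v$ of $[N]$ into *cells* at each address $v$.

Let the $U_v$ be independent, uniformly distributed orthogonal $d\times d$ matrices, and let $e_1,\dots,e_d$ be the standard basis. The partition at the root has a single cell. Given $\mathcal P_v$, let $c_v(i)$ be the smallest member of the cell of $i$, and set

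$$z_{v,i}=\mu_{v,i}+\nu_{v,i},\qquad \mu_{v,i}=U_ve_{N+c_v(i)},\qquad \nu_{v,i}=U_ve_i .$$

The partition at the child $(v,b,o)$ is obtained by splitting each cell of $\mathcal P_v$ according to the value of

$$\big\lfloor\langle b,z_{v,i}\rangle/\delta-o/K\big\rfloor.\tag{4}$$

The data distribution is uniform on these $N$ tables, and $\bar z_v$ denotes the population mean of the entry at $v$.

The population is fixed before training. Whatever estimates an algorithm produces, on average over the offsets almost all individuals stay in one cell. A training sample that contributed to an estimate has an atypical score (4), so it moves to another cell. At the addresses that the algorithm visits next, this sample is orthogonal to the signal $\mu$ of the large cell.

## 3 Theoretical Analysis

Fix $L\ge1$ and $\kappa\ge0$.

**Assumption 1 (Convex local problems).** For all $j$, $\theta_{<j}$ and $z$, the loss $\ell_j$ is $1$-strongly convex in $\theta_j$, and $\nabla_j\ell_j$ is $L$-Lipschitz in $\theta_j$.

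**Assumption 2 (Bounded variance).** For all $j$ and $\theta$, we have $\mathbb E|\nabla_j\ell_j(\theta;Z)-\nabla_j\mathcal L_j(\theta)|^2\le1$.

**Assumption 3 (Influence).** There are constants $c_{ji}\ge0$ with $\sum_{i<j}c_{ji}\le\kappa$ for each $j$ such that, for all $z$ and all $\theta,\theta'$ with $\theta_j=\theta_j'$,

$$|\nabla_j\ell_j(\theta;z)-\nabla_j\ell_j(\theta';z)|\le\sum_{i<j}c_{ji}|\theta_i-\theta_i'| .$$

Assumption 3 is a condition in the style of Dobrushin (1968). For example, suppose that each module is $\alpha$-Lipschitz in its input, with $\alpha<1$, and $\beta$-Lipschitz in its parameter. If each local gradient is $\gamma$-Lipschitz in the module's input, then one can take $\kappa=\beta\gamma/(1-\alpha)$. We make no assumption on the convergence of lower layers.

Let $n^*(J,\kappa,\varepsilon)$ be the least $n$ with the following property. For every $J$-layer network satisfying Assumptions 1 and 3, some randomized algorithm maps $n$ i.i.d. samples to an $\varepsilon$-solution under every distribution satisfying Assumption 2. The algorithm may depend on the network and may be any measurable map.

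We begin with three facts about the construction of Sec. 2.

**Lemma 3.1.** *The network (3) satisfies Assumption 1 with $L=1$, and Assumption 2 for every distribution on tables. It satisfies Assumption 3 whenever*

$$\lambda_s+\Lambda\sum_{r<s}\frac1{\Gamma_r}\le\kappa\qquad\text{for all }s\le R.\tag{5}$$

**Lemma 3.2.** *Draw the population of Sec. 2.4 and $n$ i.i.d. samples from it. Independently, draw i.i.d. uniform offsets $o_1,\dots,o_R$. For each $s$, let $\hat a_s\in B$ be a function of the samples, of independent coins, and of $o_1,\dots,o_{s-1}$. Define $v_s$ by (2). If $\|\hat a_s-\bar z_{v_s}\|\le3\varepsilon$ for all $s\le R$, then $n\ge2^{-11}R/\varepsilon^2$.*

**Lemma 3.3.** *An algorithm that returns an $\varepsilon$-solution of the network (3), for every distribution on tables, needs at least $2^{-11}R/\varepsilon^2$ samples.*

It remains to count how many stages fit into $J$ layers under (5). When $\kappa>1$, stages of logarithmic length suffice. When $\kappa=1$, we use stages of geometrically decreasing length.

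**Proposition 3.1 (Lower bounds).** *Let $J\ge1$ and $0<\varepsilon\le1/32$. There are an absolute constant $c>0$ and constants $c_\kappa>0$ depending only on $\kappa$ such that:*

1. *For every $\kappa\ge0$, $\ n^*\ge c\,\varepsilon^{-2}$.*
2. *For $\kappa=1$, $\ n^*\ge c\,\varepsilon^{-2}\Big(1+\dfrac{\log J}{\log(\varepsilon^{-1}\log2J)}\Big)$.*
3. *For $\kappa>1$, $\ n^*\ge c_\kappa\,\varepsilon^{-2}\Big(1+\dfrac{J}{\log(J/\varepsilon)}\Big)$.*

Belilovsky et al. (2020) evaluate a layer's gradient on the converged inputs, whereas we use the current ones. When the limit is the greedy solution $\theta^*$ of the risks, their criterion is at least as demanding as ours, up to a factor $1+\kappa$. Indeed, suppose that $\|\nabla_j\mathcal L_j(\theta^*_{<j},\hat\theta_j)\|\le\varepsilon$ for all $j$. Strong convexity gives $\|\hat\theta-\theta^*\|_\infty\le\varepsilon$, so $\hat\theta$ is a $(1+\kappa)\varepsilon$-solution. The lower bounds therefore transfer to that criterion.

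We turn to the upper bounds. Write $S_k=1+\kappa+\dots+\kappa^{k-1}$.

**Lemma 3.4.** *Under Assumptions 1–3, the output of Algorithm 1 satisfies*

$$\|\nabla\mathcal L(\hat\theta)\|_\infty\le\frac1{\sqrt m}+\frac{4(L+\kappa)S_k}{m}.$$

*If $\kappa\le1$, the output of Algorithm 2 satisfies*

$$\|\nabla\mathcal L(\hat\theta^P)\|_\infty\le\frac{6P+L+1}{\sqrt m}.$$

**Proposition 3.2 (Upper bounds).** *Let $J\ge1$ and $0<\varepsilon\le1/32$. There are constants $C$ depending only on $\kappa$ and $L$ such that:*

1. *For $\kappa<1$, $\ n^*\le C\varepsilon^{-2}$.*
2. *For $\kappa=1$, $\ n^*\le C\varepsilon^{-2}\log^3(2J)$.*
3. *For $\kappa>1$, $\ n^*\le C\varepsilon^{-2}\Big(1+\dfrac{J}{\log(1/\varepsilon)}\Big)$.*

Below the threshold no replay is needed. A standard contraction argument shows that DGL itself has a depth-independent rate.

**Proposition 3.3.** *Suppose that Assumptions 1–3 hold with $\kappa<1$, and that $|\theta^0_j-\theta^*_j|\le D$ for all $j$. Then (1) with $\eta_t=1/((1-\kappa)t+L)$ satisfies, for all $T\ge1$,*

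$$\|\nabla\mathcal L(\theta^T)\|_\infty\le\frac{(L+\kappa)\sqrt{L^2D^2+T}}{(1-\kappa)T}.$$

By Lemma 3.4 with $k=1$, sequential training with $\Theta(\varepsilon^{-2})$ fresh samples per layer always succeeds. The third parts of Propositions 3.1 and 3.2 determine how far this budget can be reduced.

**Corollary 3.1.** *Fix $\kappa>1$, $L\ge1$ and $A>0$. Uniformly over $\varepsilon\le1/32$ and $1\le J\le\varepsilon^{-A}$,*

$$n^*=\Theta\Big(\varepsilon^{-2}\Big(1+\frac J{\log(1/\varepsilon)}\Big)\Big),\qquad \frac{J\varepsilon^{-2}}{n^*}=\Theta\big(\min\{J,\log(1/\varepsilon)\}\big).$$

Each step of (1) consumes one sample, so $n^*$ is also a worst-case lower bound on the number of DGL steps. Since the hard losses are quadratic in each layer's own parameter, the lower bounds persist when Assumption 1 is relaxed to allow non-convex losses.

## 4 Related work

The closest work is the analysis of DGL by Belilovsky et al. (2020). Its extension (Belilovsky et al., 2021) keeps the assumption that the previous layer converges. Our results are consistent with these conditional guarantees. They show that, under Assumptions 1–3 with $\kappa\ge1$, no algorithm has an unconditional guarantee that is uniform in depth. Wu et al. (2026) give upper bounds for simultaneous Forward-Forward updates that account for amplification through depth. Shen and Chen (2022) and Zeng and Doan (2024) give upper bounds for stochastic approximation with nested sequences. Allen-Zhu and Li (2023) study whether layerwise training can learn good features, whereas we study the cost of solving the greedy objective itself.

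The bias caused by reusing samples across successive models is known in boosting as prediction shift (Prokhorenkova et al., 2018). It is also the subject of adaptive data analysis, where Bassily et al. (2016) give dimension-dependent upper bounds for sequences of convex problems. Lemma 3.2 borrows two ideas from this area. The strategy of tracing samples and then making them useless is due to Hardt and Ullman (2014) and Steinke and Ullman (2015), building on fingerprinting arguments (Bun et al., 2014). The fact that one accurate solution of a convex problem exposes order $\varepsilon^{-2}$ samples is due to Attias et al. (2024).

Those interactive attacks use an analyst who knows the population and chooses queries as the interaction proceeds. Elder (2016) and Nissim et al. (2023) remove that knowledge, and obtain lower bounds for restricted mechanisms and under cryptographic assumptions, respectively. A network is more constrained than such an analyst: all its losses are public before training, and Assumption 3 limits how strongly one layer can react to another. The cells (4) address the first constraint, and the gates and stages address the second. Averaging over shifted grids is a classical device (Hochbaum and Maass, 1985).

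Our access model is the global stochastic oracle of Foster et al. (2019). The analysis of Algorithm 1 uses algorithmic stability (Bousquet and Elisseeff, 2002), with a second-moment argument in the manner of Feldman and Vondrák (2018). Algorithm 2 adapts the recursive regularization of Allen-Zhu (2018) from a single convex objective to a stack of them.

## 5 Conclusion

For smooth, strongly convex local losses, the worst-case sample cost of depth is constant below unit influence, polylogarithmic at unit influence, and nearly linear above it. Two gaps remain. The power of $\log J$ at $\kappa=1$ is not determined. For $\kappa>1$ and depth superpolynomial in $1/\varepsilon$, our bounds differ by a factor of at most order $\log(J/\varepsilon)/\log(1/\varepsilon)$.

The hard networks use table look-up heads. Their widths can be exponential in $J$, and their input dimension is exponential in a polynomial of $J/\varepsilon$. They rule out better dimension-free guarantees under Assumptions 1–3, but make no prediction about CNNs on natural images. Whether polynomial-size networks have the same worst-case cost is open.

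## A Proofs

### Proof of Lemma 3.1

The local gradient is $\theta_{s,t}-\lambda_s\theta_{s,t-1}-G_s$, and $|G_s|\le1/\sqrt2$. This gives Assumptions 1 and 2.

The gate $\psi_o$ is $(2K/h)$-Lipschitz. If $[a]_o\ne[a']_o$, then in some coordinate a grid point lies between $a$ and $a'$. Hence

$$\psi_o(a)+\psi_o(a')\le\frac{2K}{h}\,|a-a'|.\tag{6}$$

Fix the offsets $o$ and two lists $a_{<s}$ and $a'_{<s}$. If they give the same address, then $|\Psi_sz_{v_s}-\Psi_s'z_{v_s'}|\le\sqrt2\,|\Psi_s-\Psi'_s|$. Otherwise the left side is at most $\sqrt2\,(\Psi_s+\Psi_s')$, and we apply (6) at an index $r$ where the addresses differ. In both cases,

$$|\Psi_sz_{v_s}-\Psi_s'z_{v_s'}|\le\frac{2\sqrt2K}{h}\sum_{r<s}|\hat a_r-\hat a_r'| .$$

Projection onto $B$ is $1$-Lipschitz. Taking the root mean square over $o$ and using $a_r=2\theta_{r,T_r}/\Gamma_r$, we get

$$|G_s(a_{<s};z)-G_s(a'_{<s};z)|\le\frac{2\sqrt2K}{h}\sum_{r<s}\frac{|\theta_{r,T_r}-\theta'_{r,T_r}|}{\Gamma_r}.$$

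Finally, $2\sqrt2K/h=32n_0M^7\le\Lambda$. Adding the influence $\lambda_s$ of the preceding layer gives (5). ∎

### Proof of Lemma 3.2

We may assume $n\le n_0$, since otherwise the conclusion holds. Let $I\subset[N]$ be the set of sampled individuals. Draw two further individuals $p,p'$ uniformly and independently of everything else.

Abbreviate $z_{s,i}=z_{v_s,i}$ and $\nu_{s,i}=\nu_{v_s,i}$. Let $C_s$ be the cell of $p$ in $\mathcal P_{v_s}$, and put

$$\mu_s=\mu_{v_s,p},\qquad I_s=I\cap C_s,\qquad k_s=|I_s|.$$

The cells $C_s$ decrease with $s$, and $C_1=[N]$. The vectors $\mu_s,\nu_{s,1},\dots,\nu_{s,N}$ are orthonormal. Since $p$ and $p'$ are independent of $\hat a_s$ and of the $\nu_{s,i}$, Bessel's inequality gives

$$\mathbb E\langle\hat a_s,\nu_{s,p}\rangle^2=\mathbb E\langle\hat a_s,\nu_{s,p'}\rangle^2\le\frac4N.\tag{7}$$

**Step 1: the population stays together.** Condition on the population, the samples, the coins, $p$, $p'$ and $o_1,\dots,o_{s-1}$, and suppose that $p'\in C_s$. Let $y=\langle\hat a_s,z_{s,p}\rangle$ and $y'=\langle\hat a_s,z_{s,p'}\rangle$. Then $y-y'=\langle\hat a_s,\nu_{s,p}-\nu_{s,p'}\rangle$.

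Rounding $\hat a_s$ changes each of $y,y'$ by at most $\sqrt2\,\delta/K$. So (4) can separate $p$ from $p'$ only if $\delta(\mathbb Z+o_s/K)$ meets a certain interval of length $|y-y'|+2\sqrt2\,\delta/K$. This interval does not depend on $o_s$. An interval of length $l$ contains at most $Kl/\delta+1$ points of $(\delta/K)\mathbb Z$, so the separation probability is at most $|y-y'|/\delta+4/K$.

Using (7) and summing over the stages,

$$\mathbb P(p'\notin C_{R+1})\le R\Big(\frac4{\delta\sqrt N}+\frac4K\Big)\le\frac{36Rn_0}{M}\le\frac{\varepsilon^2}{16}.$$

Let $\pi_s=1-|C_s|/N$. Then $\mathbb E\pi_s^2\le\mathbb E\pi_s\le\varepsilon^2/16$. Also $|\bar z_{v_s}-\mu_s|\le2\pi_s+N^{-1/2}$, and $N^{-1/2}\le\varepsilon/2$. Hence $\|\bar z_{v_s}-\mu_s\|\le\varepsilon$, and

$$\|\hat a_s-\mu_s\|\le4\varepsilon.\tag{8}$$

**Step 2: the rest of the table does not help.** Condition on the sequence of sampled individuals, and write $Y_v=(z_{v,i})_{i\in I}$. Given the matrices at the strict ancestors of $v$, the family $Y_v$ is uniformly distributed among the families in $\mathbb R^d$ with Gram matrix

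$$\langle z_{v,i},z_{v,i'}\rangle=\mathbf 1[i=i']+\mathbf 1[i\text{ and }i'\text{ share a cell of }\mathcal P_v].$$

By (4), this Gram matrix is a function of the families $Y_w$ at the strict ancestors $w$ of $v$. It does not involve unsampled individuals. Given $Y_v$ and the ancestors' matrices, $U_v$ is uniform subject to

$$U_v(e_{N+c_v(i)}+e_i)=z_{v,i}\qquad(i\in I).\tag{9}$$

The joint law is the product of these conditional laws over the finite tree. The conditional law of $Y_v$ involves only ancestral $Y$'s, so we may generate the variables in a different order. First draw all the $Y_v$, throughout the tree. Then draw the $U_v$ level by level, each uniform subject to (9).

Let $\mathcal F_s$ be generated by the sampled individuals, all the $Y_v$, the coins, $p$, the offsets $o_1,\dots,o_{s-1}$, and the matrices at levels less than $s$. The variables $v_s$, $\hat a_s$ and $\mathcal P_{v_s}$ are $\mathcal F_s$-measurable. The reordering shows that, given $\mathcal F_s$, the matrix $U_{v_s}$ is uniform subject to (9).

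Define

$$\zeta_s=\mu_s-\frac1{k_s+1}\sum_{i\in I_s}z_{s,i}.$$

From the Gram matrix, $\zeta_s$ is orthogonal to $z_{s,i}$ for every $i\in I$, and $|\zeta_s|^2=1/(k_s+1)$. It is the image under $U_{v_s}$ of an $\mathcal F_s$-measurable vector. Given $\mathcal F_s$, it is therefore uniform on a sphere in the orthogonal complement of $Y_{v_s}$. That complement has dimension at least $d-n\ge N$, so

$$\mathbb E\big[(k_s+1)^2\langle\hat a_s,\zeta_s\rangle^2\big]\le\frac{4(n_0+1)}{N}.\tag{10}$$

**Step 3: each stage removes many samples.** Consider the event on which

$$|\hat a_s-\mu_s|\le8\varepsilon,\qquad(k_s+1)|\langle\hat a_s,\zeta_s\rangle|\le\frac14,\qquad|\langle\hat a_s,\nu_{s,p}\rangle|\le\frac1{16n_0}.$$

By Markov's inequality with (8), (10) and (7), these conditions fail with probabilities at most $1/4$, $64(n_0+1)/N$ and $1024n_0^2/N$. The last two numbers are at most $1/8$. The event thus has probability at least $1/2$, and we now work on it.

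Let $w_i=\langle\hat a_s,\nu_{s,i}\rangle$. The definition of $\zeta_s$ gives $\sum_{i\in I_s}\nu_{s,i}=\mu_s-(k_s+1)\zeta_s$. Therefore

$$\sum_{i\in I_s}w_i\ge1-8\varepsilon-\frac14\ge\frac12 .$$

Since each $\nu_{s,i}$ is orthogonal to $\mu_s$, Bessel's inequality gives

$$\sum_{i\in I_s}w_i^2\le|\hat a_s-\mu_s|^2\le64\varepsilon^2 .$$

Let $H=\{i\in I_s:w_i\ge1/(4n_0)\}$. The other members of $I_s$ contribute at most $1/4$ to the first sum, so $\sum_{i\in H}w_i\ge1/4$. The Cauchy–Schwarz inequality then gives $|H|\ge2^{-10}\varepsilon^{-2}$.

For $i\in H$ and any value of $o_s$,

$$\big\langle[\hat a_s]_{o_s},\,z_{s,i}-z_{s,p}\big\rangle\ge\frac1{4n_0}-\frac1{16n_0}-\frac{\sqrt2\,\delta}K\ge\delta .$$

Thus (4) separates $i$ from $p$, and $i\notin C_{s+1}$.

Since $k_s\ge k_{s+1}$ always, we have shown that $\mathbb E[k_s-k_{s+1}]\ge2^{-11}\varepsilon^{-2}$. Summing over $s\le R$ and using $k_1\le n$ proves the lemma. ∎

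### Proof of Lemma 3.3

Run the algorithm on the random population of Sec. 2.4. Let $a_s$ be computed from its output $\hat\theta$. Let $\bar G_s\in\mathcal H_s$ be the population mean of $G_s(a_{<s};\cdot)$, which is the function $o\mapsto\frac12\Psi_s\bar z_{v_s}$.

The gradient of the risk at layer $(s,t)$ is

$$E_{s,t}=\hat\theta_{s,t}-\lambda_s\hat\theta_{s,t-1}-\bar G_s .$$

The guarantee holds for every population, so $\|E_{s,t}\|\le\varepsilon$ also after averaging over the population. Unrolling the recursion gives

$$\hat\theta_{s,T_s}=\Gamma_s\bar G_s+\sum_{t=1}^{T_s}\lambda_s^{T_s-t}E_{s,t}.$$

Minkowski's inequality now yields $\|a_s-2\bar G_s\|\le2\varepsilon$.

Draw independent uniform offsets, so that the norm of $\mathcal H_s$ becomes an expectation over them. Because $\Psi_s\bar z_{v_s}\in B$, projecting onto $B$ cannot increase the error. Hence

$$\|\hat a_s-\Psi_s\bar z_{v_s}\|\le2\varepsilon .$$

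A real number is at distance less than $h/(2K)$ from at most one point of $(h/K)\mathbb Z$. So for each $a\in B$, at most $d$ offsets have $\psi_o(a)<1$. As $o_r$ is independent of $\hat a_r$,

$$\mathbb P(\Psi_s<1)\le\frac{Rd}K=\frac{2R}M\le\frac{\varepsilon^2}{512}.$$

Since $|\bar z_v|\le\sqrt2$, we obtain $\|\hat a_s-\bar z_{v_s}\|\le2\varepsilon+\varepsilon/16\le3\varepsilon$. Each $\hat a_s$ depends only on the samples, the coins and $o_1,\dots,o_{s-1}$, so Lemma 3.2 applies. ∎

### Proof of Proposition 3.1

By Lemmas 3.1 and 3.3, we have $n^*\ge2^{-11}R/\varepsilon^2$ whenever (5) holds and $\sum_sT_s\le J$. Unused layers are given the loss $\frac12|\theta_j|^2$. We write $\Lambda(R)$ to show the dependence of $\Lambda$ on $R$.

*Part 1.* Take $R=T_1=1$ and $\lambda_1=0$.

*Part 2.* By Part 1 we may assume $J\ge2$. Set

$$R_0=\lceil\log_2(2J)\rceil,\qquad Q=4\Lambda(R_0),\qquad R=1+\Big\lfloor\frac{\log(J/2)}{\log Q}\Big\rfloor\le R_0 .$$

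Take $T_s=Q^{R-s}$ and $\lambda_s=1-1/T_s$. Then $\sum_sT_s\le2Q^{R-1}\le J$, and

$$\Gamma_s=T_s\big(1-(1-1/T_s)^{T_s}\big)\ge T_s/2 .$$

Condition (5) holds with $\kappa=1$, because

$$\Lambda(R)\sum_{r<s}\frac1{\Gamma_r}\le\frac{2\Lambda(R_0)}{(Q-1)\,T_s}\le\frac1{T_s}.$$

Since $\log Q=O(\log(\varepsilon^{-1}\log2J))$, the claim follows.

*Part 3.* Let $\lambda=(1+\kappa)/2$. Let $T$ be the least positive integer with

$$\lambda^{T-1}\ge\frac{2J\Lambda(J)}{\kappa-1}.$$

Then $T=O_\kappa(\log(J/\varepsilon))$. If $J<T$, Part 1 suffices. Otherwise take $R=\lfloor J/T\rfloor\ge J/(2T)$ stages, each with $T_s=T$ and $\lambda_s=\lambda$. As $\Gamma_r\ge\lambda^{T-1}$, the left side of (5) is at most $\lambda+(\kappa-1)/2=\kappa$. Combining the resulting bound with Part 1 proves the claim. ∎

### Proof of Lemma 3.4

**A perturbation bound.** Consider at most $k$ consecutive layers, with all lower layers fixed. Let $F_j$ be possibly random losses that are $\sigma$-strongly convex in $\theta_j$ and satisfy the inequality of Assumption 3. Let $\theta$ be their greedy solution, and let $\theta'$ be any random point with the same fixed lower layers. Then

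$$\sigma|\theta_j-\theta_j'|\le|\nabla_jF_j(\theta_{<j},\theta_j')|\le|\nabla_jF_j(\theta')|+\sum_{i<j}c_{ji}|\theta_i-\theta_i'| .$$

Minkowski's inequality and induction on $j$ give

$$\|\theta-\theta'\|_\infty\le\|\nabla F(\theta')\|_\infty\cdot\frac1\sigma\sum_{i=0}^{k-1}(\kappa/\sigma)^i.\tag{11}$$

The factor on the right is $S_k$ when $\sigma=1$. It is at most $1/\rho$ when $\kappa\le1$ and $\sigma\ge1+\rho$.

Assumptions 1 and 3 also give, for any random $\theta$, $\theta'$ and $z$,

$$\|\nabla\ell(\theta;z)-\nabla\ell(\theta';z)\|_\infty\le(L+\kappa)\|\theta-\theta'\|_\infty,\tag{12}$$

and the same bound holds for $\nabla\mathcal L$. We write $\xi(\theta;z)=\nabla\ell(\theta;z)-\nabla\mathcal L(\theta)$.

**Algorithm 1.** Fix a block and condition on the lower blocks, which are independent of its batch $Z_1,\dots,Z_m$. For $E\subset[m]$, let $\theta^E$ be the greedy solution on this block of the losses

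$$F^E_j=\frac1m\sum_{i\notin E}\ell_j(\cdot\,;Z_i)+\frac{|E|}m\,\mathcal L_j .$$

The algorithm returns $\theta^\emptyset$, and $\theta^E$ is independent of $(Z_i)_{i\in E}$.

For $i\notin E$ we have $\nabla F^E(\theta^{E\cup\{i\}})=\xi(\theta^{E\cup\{i\}};Z_i)/m$. Assumption 2 and (11) therefore give

$$\|\theta^E-\theta^{E\cup\{i\}}\|_\infty\le S_k/m .$$

By (12), replacing $\theta^E$ with $\theta^{E\cup\{i\}}$ changes any $\xi(\cdot\,;Z_l)$ by at most $\Delta=2(L+\kappa)S_k/m$ in the norm $\|\cdot\|_\infty$.

Fix a layer $j$ of the block. Put $X_i=\xi_j(\theta^{\{i\}};Z_i)$, and $X_{il}=\xi_j(\theta^{\{i,l\}};Z_i)$ for $l\ne i$. The variables $X_i$ and $X_{il}$ have mean zero when we integrate over $Z_i$ alone, and $X_{li}$ does not depend on $Z_i$. The same holds with $i$ and $l$ exchanged. Hence

$$\mathbb E\langle X_i,X_l\rangle=\mathbb E\langle X_i-X_{il},\,X_l-X_{li}\rangle\le\Delta^2 .$$

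Also $\|X_i\|\le1$. The empirical gradient vanishes at $\theta^\emptyset$, so

$$\|\nabla_j\mathcal L_j(\theta^\emptyset)\|=\Big\|\frac1m\sum_i\xi_j(\theta^\emptyset;Z_i)\Big\|\le\Delta+\sqrt{\frac1m+\Delta^2}\le\frac1{\sqrt m}+2\Delta .$$

**Algorithm 2.** Let $\bar\theta^r$ be the greedy solution of the losses of round $r$, with the empirical averages replaced by the risks. It depends only on earlier batches. The empirical regularized gradient at $\bar\theta^r$ is thus an average of $m$ conditionally independent centered terms, and its norm $\|\cdot\|_\infty$ is at most $1/\sqrt m$.

We apply (11), with factor at most $J$ for $r=0$ and at most $1/\rho_r$ for $r\ge1$. This gives

$$\|\hat\theta^r-\bar\theta^r\|_\infty\le\tau_r:=\frac{J2^{-r}}{\sqrt m}.$$

For $r\ge1$, the population gradient of round $r$ at $\bar\theta^{r-1}$ equals $\rho_r(\bar\theta^{r-1}-\hat\theta^{r-1})$. By (11) again, $\|\bar\theta^r-\bar\theta^{r-1}\|_\infty\le\tau_{r-1}$. Summing a geometric series,

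$$\|\bar\theta^P-\hat\theta^{r-1}\|_\infty\le\tau_{r-1}+\sum_{q=r}^P\tau_{q-1}\le3\tau_{r-1}\qquad(1\le r\le P).$$

Optimality of $\bar\theta^P$ means that $\nabla\mathcal L(\bar\theta^P)=-\sum_{r=1}^P\rho_r(\bar\theta^P-\hat\theta^{r-1})$. Since $\rho_r\tau_{r-1}=2/\sqrt m$, this has norm at most $6P/\sqrt m$. Finally, $\tau_P\le1/\sqrt m$, so by (12) passing from $\bar\theta^P$ to $\hat\theta^P$ adds at most $(L+1)/\sqrt m$. ∎

### Proof of Proposition 3.2

In each case we apply Lemma 3.4.

*Part 1.* Use Algorithm 1 with $k=J$. Here $S_k\le1/(1-\kappa)$, so it suffices to take

$$m=\Big\lceil\frac4{\varepsilon^2}+\frac{8(L+\kappa)}{(1-\kappa)\varepsilon}\Big\rceil .$$

*Part 2.* Use Algorithm 2 with $m=\lceil(6P+L+1)^2/\varepsilon^2\rceil$. It draws $(P+1)m$ samples.

*Part 3.* Use Algorithm 1 with

$$k=1+\Big\lfloor\frac{\log(1/\varepsilon)}{\log\kappa}\Big\rfloor,\qquad m=\Big\lceil\frac{8\kappa(L+\kappa)}{(\kappa-1)\varepsilon^2}\Big\rceil .$$

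Then $S_k\le\kappa/((\kappa-1)\varepsilon)$, and both terms in Lemma 3.4 are at most $\varepsilon/2$. The number of samples is

$$m\lceil J/k\rceil\le m\Big(1+\frac{J\log\kappa}{\log(1/\varepsilon)}\Big).\qquad∎$$

### Proof of Proposition 3.3

Let $r_t=\|\theta^t-\theta^*\|_\infty$. Since $\eta_t\le1/L$, a gradient step on $\mathcal L_j(\theta^*_{<j},\cdot)$ contracts the distance to $\theta_j^*$ by the factor $1-\eta_t$. Replacing $\theta^*_{<j}$ with $\theta^t_{<j}$ adds at most $\eta_t\kappa r_t$ in root mean square. The sampling noise is conditionally centered and has variance at most $1$. Thus

$$r_{t+1}^2\le\big(1-(1-\kappa)\eta_t\big)^2r_t^2+\eta_t^2 .$$

With $b_t=(1-\kappa)t+L$, this reads $b_t^2r_{t+1}^2\le b_{t-1}^2r_t^2+1$. Since $0\le b_{-1}\le L$ and $b_{T-1}\ge(1-\kappa)T$, we get

$$r_T\le\frac{\sqrt{L^2D^2+T}}{(1-\kappa)T}.$$

The result follows from (12) and $\nabla\mathcal L(\theta^*)=0$. ∎
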